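# Comparing Query Languages When Computation Is Free

Claude

*Autonomous unpublished manuscript*

**Abstract**

A classifier asks questions about a function $f$, in a language $H$ containing $<$, and must decide in the limit whether $f$ belongs to a set $\mathcal A$. Suppose that it may use any oracle. Can it still profit from a new relation $R$ in its language? An oracle can already supply $R$ itself, so any gain is one of information about $f$.

We show that there is a gain exactly when $R$ is not definable in $H$. This holds (1) for first-order queries in languages of finite rank, such as order and Presburger arithmetic (Theorem 4.4), (2) for weak monadic queries in every language (Theorem 5.7), and (3) for first-order queries in Büchi arithmetic and all its expansions (Theorem 6.3). For full monadic queries the criterion can fail completely: whether a single language provides the information of all others is independent of ZFC (Corollary 7.3).

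## 1 Introduction

Let $\mathcal{ODD}$ be the set of functions that take the value 1 at only finitely many odd numbers. One question in the language $[<,\mathrm{Odd}]$ decides whether $f\in\mathcal{ODD}$. Questions in $[<]$ do not suffice, even in the limit and with an oracle. To see this, take a binary sequence $z$ and let $f_z$ be the characteristic function of $\{4^{n+1}+z(n)\mid n\in\mathsf N\}$. A question about order cannot distinguish two long gaps, so its answer depends on finitely many bits of $z$. A classifier would therefore have to tell from initial segments whether $z$ contains finitely many 1s, which is impossible.

Richer languages are harder to deal with, because $f$ may supply the missing relation. If $f$ marks the squares, then questions in $[+,<]$ can speak of multiplication. If $R$ is the set of codes of prefixes of a nonarithmetical sequence, then every $f$ that marks an infinite subset of $R$ defines $R$ in $[+,\times,<]$. Conceivably there is an undefinable $R$ such that every function either reveals $R$ or raises no new questions about it. Such a relation would add no information.

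Gasarch, Pleszkoch, Stephan and Velauthapillai [5] introduced the class $\mathrm{QDE}[L;all]$ of sets that are classifiable with queries over $L$ and some oracle. They also determined how oracles compare in the absence of queries: $\mathrm{DE}[A]\subseteq\mathrm{DE}[B]$ iff $A\le_T B$ [5, Theorem 3.9]. We ask for the counterpart on the side of information:

$$\text{When is }\ \mathrm{QDE}[L;all]\subseteq\mathrm{QDE}[H;all]\ ?$$

Our answer is that the relations of $L$ have to be definable in $H$. We prove this when $H$ has finite rank, when $H$ defines $+$ and $\times$, and when $H$ can read digits and $L$ extends $H$. With quantifiers over finite sets, we prove it for all $L$ and $H$. In each case the separating set is defined by a single first-order query and needs no oracle. With quantifiers over arbitrary sets, undefinable relations that add no information do exist if $V=L$.

All our languages contain $<$. For first-order queries outside the cases just listed we obtain only a necessary condition, namely weak monadic definability (Corollary 5.8). The exact criterion is left open there.

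Query languages, including monadic ones, go back to Gasarch and Smith [6]; see also Gasarch and Hird [3]. Families of functions on which queries are no better than initial segments were built for $[+,<]$ in [4, 16], and for every language in [5, Theorem 6.2]. These constructions show that *some* new relation adds information, but give no control over a prescribed relation.

For languages containing $+$ and $\times$, such control comes from the join theorem of Posner and Robinson [11], as extended by Kumabe and Slaman and by Shore and Slaman [14]. That case of our result is essentially a consequence of their work. Kihara [8] and Lutz [9] connect the join theorem with piecewise continuity. The new task is to do without arithmetic, on which the definability of Kumabe–Slaman forcing rests. Section 5 does so by a dichotomy: either forcing is unnecessary, or $R$ lives on a quotient where enough arithmetic is available. Our version of the forcing uses largeness with respect to finite partitions, in the manner of Monin and Patey [10].

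Section 4 is related to the collapse arguments of Baldwin and Benedikt [1] and Schweikardt [12], and to Soprunov's use of ranks of definable trees [15]. An earlier independence result in learning theory, for a statistical model, is due to Ben-David et al. [2].

## 2 Definitions and Notations

We fix an alphabet $\Sigma$ with $\{0,1\}\subseteq\Sigma\subseteq\mathsf N$. The letter $z$ ranges over $\{0,1\}^\omega$, and $\mathcal{FS}$ is the set of those $z$ with finitely many 1s. For a tuple $x$ of numbers, $x\le n$ means that every entry is at most $n$.

**Convention 2.1** A *language* is a finite list of relations on $\mathsf N$ that includes $<$. Functions are represented by their graphs, and every number is available as a constant. A *query over $L$* is a first-order sentence in $L$ with an extra function symbol $f$. When $f$ is 0-1-valued, we regard a query as a sentence about the set $\{x\mid f(x)=1\}$.

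**Definition 2.2** ([5]) A set $\mathcal A\subseteq\Sigma^\omega$ is in $\mathrm{QDE}[L;all]$ if some machine, with some oracle, behaves as follows on every $f\in\Sigma^\omega$. It asks queries over $L$, receives their truth values, and outputs guesses. The guesses converge to YES if $f\in\mathcal A$ and to NO otherwise.

**Definition 2.3** We write $L^w$ when formulas may also quantify over finite subsets of $\mathsf N$, and $L^2$ when they may quantify over all subsets. We write $L\le H$ if every relation of $L$ is first-order definable in $H$, and $L\le H^w$ if every relation of $L$ is definable in $H^w$.

**Note 2.4** Queries can be translated along definitions. Hence $L\le H$ implies $\mathrm{QDE}[L;all]\subseteq\mathrm{QDE}[H;all]$, and $L\le H^w$ implies $\mathrm{QDE}[L^w;all]\subseteq\mathrm{QDE}[H^w;all]$. Only the converses need proof.

All our lower bounds use the next lemma, which applies equally to $H$, $H^w$ and $H^2$.

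**Lemma 2.5** *Let $(f_z)$ be a family of functions such that the answer to each query over $H$ depends on only finitely many bits of $z$. If $f_z\in\mathcal A\Leftrightarrow z\in\mathcal{FS}$, then $\mathcal A\notin\mathrm{QDE}[H;all]$.*

**Proof:** Suppose that $M$ classifies $\mathcal A$. Given a prefix $\sigma$ of $z$, run $M$ for at most $|\sigma|$ steps, as long as $\sigma$ determines the answers for $f_z$, and repeat its latest guess. With a suitable oracle this classifies $\mathcal{FS}$ from initial segments. No such classifier exists, by [5, Corollary 3.3]. ∎

## 3 Chains

The functions $f_z$ will be assembled from finite pieces placed one after another. This section sets up the pieces. The word "definable" refers to whichever structure is under discussion.

**Definition 3.1** An *object* is a tuple of finite subsets of $\mathsf N$, called its *tracks*. Numbers are identified with singletons, so tuples of numbers are objects. Set operations on objects are performed track by track.

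An object is *within $t$* if its tracks are contained in $[0,t]$, and *beyond $t$* if they are disjoint from $[0,t]$. A *block* is an object $c$ with a nonempty track, and $\max c$ is the largest number occurring in it.

A *chain* is a finite or infinite sequence of blocks of a common length $m$, in which the successor of a block $c$ is beyond $\max c+m+3$. In formulas a chain $B$ appears as the relation "is a block of $B$".

**Definition 3.2** A set $R$ of blocks is *eventually definable* if, for some $t$, the set of its members beyond $t$ is definable.

**Lemma 3.3**

(a) *If $L\not\le H$, then some set of increasing $k$-tuples is first-order definable in $L$ and not eventually definable in $H$. The same holds with $H^w$ in place of $H$.*

(b) *Suppose that $R\subseteq D$ is not eventually definable, and that $D$ is partitioned into finitely many definable sets of blocks. Then one of the parts contains, beyond every $t$, both a block in $R$ and a block outside $R$.*

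**Proof:** (a) Take a relation of least arity $k$ that is first-order definable in $L$ and not definable in $H$. Split it according to the order pattern of the entries. The pieces with repeated entries are definable, by minimality. So after permuting entries we obtain an undefinable set $R$ of increasing tuples. For each $t$, the tuples of $R$ with first entry at most $t$ form a definable set, again by minimality (or by finiteness, if $k=1$). Hence the rest of $R$ is undefinable.

(b) Otherwise $R$ agrees with a union of parts beyond some $t$. ∎

**Definition 3.4** A *test family* for a set $S$ of blocks is a family $(B_z)$ of infinite chains such that

1. the truth of each sentence about $B_z$ depends on only finitely many bits of $z$, and
2. $B_z$ has finitely many blocks in $S$ iff $z\in\mathcal{FS}$.

**Lemma 3.5** *Let $S$ be a set of increasing $m$-tuples that is first-order definable in $L$. Suppose that $S$ has a test family over $H$ made of increasing $m$-tuples. Then some set defined by one first-order query over $L$ is not in $\mathrm{QDE}[H;all]$. The same holds with $H^w$ in place of $H$.*

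**Proof:** For each block $c$ of $B_z$, let $f_z$ be 1 at the entries of $c$ and on the interval $[\max c+2,\max c+m+2]$. Let $f_z$ be 0 elsewhere. The added intervals are the only runs of $m+1$ ones, and each block consists of the last $m$ ones before such a run. Thus $B_z$ and $f_z$ are first-order definable from each other using $<$, uniformly in $z$.

Let $\mathcal A$ be defined by the query saying that only finitely many of the decoded blocks are in $S$. Now apply Lemma 2.5. ∎

## 4 Languages of Finite Rank

In this section all formulas are first-order. Recall that the *derivative* of a topological space is obtained by deleting its isolated points.

**Definition 4.1** For a formula $\varphi(x;y)$, where $x$ and $y$ are tuples, let $\mathcal C_\varphi$ be the closure of the family of sets $\varphi(\cdot\,;y)$ in the Cantor space of subsets of $\mathsf N^{|x|}$. The language $H$ has *finite rank* if, for every $\varphi$ over $H$, some finite derivative $\mathcal C_\varphi^{(d)}$ is empty.

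**Note 4.2** The language $[+,<]$, and hence also $[<]$, has finite rank. By quantifier elimination, $\varphi$ is a Boolean combination of congruences and of $m$ inequalities $\ell_i(x)\le\ell_i'(y)$ between integer affine forms. So $\mathcal C_\varphi$ is contained in a continuous image of the product of $(\mathbb Z\cup\{\pm\infty\})^m$ with a finite set of residues. The $(m+1)$-st derivative of this compact space is empty. The same is true of its image, because each nonisolated point of a continuous image of a compact metric space has a nonisolated preimage.

**Lemma 4.3** *Let $H$ have finite rank. For every $\varphi(x;y)$ there are a formula $\chi(x;w)$, a definable function $\rho(y,n)$ that has finite range and is nonincreasing in $n$, and a definable nondecreasing function $h$ with $h(u)\ge u$, such that:*

(a) *Every member of $\mathcal C_\varphi$ has the form $\chi(\cdot\,;w)$.*

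(b) *If $u\le v\le\infty$ and $\rho(y,\cdot)$ is constant from $u$ to $v$, then there is $w\le h(u)$ with $\varphi(x;y)\Leftrightarrow\chi(x;w)$ for all $x\le v$.*

**Proof:** Write $\mathcal C=\mathcal C_\varphi$. Let $U(y,n)$ consist of the members of $\mathcal C$ that agree with $\varphi(\cdot\,;y)$ on all $x\le n$.

For each $j$, the relation "$U(y,n)$ meets $\mathcal C^{(j)}$" is definable. This is trivial for $j=0$. By compactness, $U(y,n)$ meets $\mathcal C^{(j+1)}$ iff it contains infinitely many members of $\mathcal C^{(j)}$. This holds iff for every $m\ge n$ there are $y',y''$ and $m'>m$ such that $U(y',m)=U(y'',m)\subseteq U(y,n)$, while $U(y',m')$ and $U(y'',m')$ are different and both meet $\mathcal C^{(j)}$.

Let $\rho(y,n)$ be the largest $j$ such that $U(y,n)$ meets $\mathcal C^{(j)}$. Let $\chi(x;y,n)$ say that there are $y'$ and $m\ge n$ with

$$x\le m,\qquad U(y',n)=U(y,n),\qquad \rho(y',m)=\rho(y,n),\qquad \varphi(x;y').$$

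Every $X\in\mathcal C$ is an isolated point of some $\mathcal C^{(j)}$. If $U(y,n)\cap\mathcal C^{(j)}=\{X\}$, then $\rho(y,n)=j$ and $\chi(\cdot\,;y,n)$ defines $X$. This proves (a).

For fixed $u$ there are finitely many sets $U(y,u)$, and each contains finitely many members of $\mathcal C^{(\rho(y,u))}$. If $v\ge u$ and $\rho(y,v)=\rho(y,u)$, then one of these members lies in $U(y,v)$. By (a), a bound on $w$ that depends only on $u$ therefore serves for all $y$ and all finite $v$. By the pigeonhole principle it also serves for $v=\infty$. The least such bound is definable, and we enlarge it to obtain $h$. ∎

**Theorem 4.4** *If $H$ has finite rank, then $\mathrm{QDE}[L;all]\subseteq\mathrm{QDE}[H;all]$ iff $L\le H$.*

**Proof:** Suppose that $L\not\le H$, and take $R$ and $k$ from Lemma 3.3(a). Here blocks are increasing $k$-tuples. By Lemma 3.5 it suffices to construct a test family for $R$.

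The definable sets $D$ of blocks for which $R\cap D$ is eventually definable form a proper ideal. Choose an ultrafilter $p$ of definable sets that is disjoint from this ideal. Every member of $p$ contains, beyond every $t$, blocks both in and outside $R$.

For a formula $\chi(c;w)$, the set $\{w\mid\chi(\cdot\,;w)\in p\}$ is in the closure of the family of sets $\chi(c;\cdot)$. By Lemma 4.3(a) it is defined by a formula, which we call $d\chi(w)$.

List these formulas $\chi$ as $\chi_0,\chi_1,\ldots$ and the definable nondecreasing functions as $h_0,h_1,\ldots$. At step $n$, let $t_n$ exceed all previously chosen entries by $k+3$. Choose blocks $a_n\in R$ and $b_n\notin R$ beyond $t_n$ such that, for $c\in\{a_n,b_n\}$,

$$\chi_i(c;w)\Leftrightarrow d\chi_i(w)\qquad\text{whenever } i,j\le n\text{ and }w\le h_j(t_n).$$

This is possible because these finitely many conditions define a member of $p$. The $n$-th block of $B_z$ is $a_n$ if $z(n)=1$, and $b_n$ otherwise. Condition 2 of Definition 3.4 is immediate.

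Suppose that condition 1 fails for a sentence $\theta$. For each $n$ choose $z_n,z_n'$ that agree on the first $n$ bits, such that $B_{z_n}$ satisfies $\theta$ and $B_{z_n'}$ does not. Take a nonprincipal ultraproduct over $n$. We obtain an $\aleph_1$-saturated elementary extension $\mathsf N^*$ of $(\mathsf N,H)$ with two internal chains $B=(c_i)$ and $B'=(c_i')$, indexed by $\mathsf N^*$, which $\theta$ distinguishes. Put $m_i=\max c_i$.

For standard $i$, the blocks $c_i$ and $c_i'$ are equal and standard. For nonstandard $i$, every formula $\chi$ and every definable nondecreasing $h$, we have

$$\chi(c_i;w)\Leftrightarrow d\chi(w)\qquad\text{whenever }w\le h(m_{i-1}).\tag{1}$$

The corresponding statement holds for $B'$.

For tuples $y,y'$ and $J\subseteq\mathsf N^*$, write $y\approx_J y'$ if

$$\psi(y,c_{i_1},\ldots,c_{i_l})\Leftrightarrow\psi(y',c'_{i_1},\ldots,c'_{i_l})$$

for all formulas $\psi$ over $H$ and all $i_1,\ldots,i_l\in J$. We omit $J$ when $J=\mathsf N^*$. The empty tuples are related by $\approx$, since (1) removes the nonstandard blocks from a formula one at a time, starting with the last, in the same way on both sides.

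*Claim: For every $y$ there is a countable $J$ such that $y\approx_J y'$ implies $y\approx y'$.*

Consider a formula $\varphi(x;y,v)$, where $v$ is a tuple of blocks of $B$, and take $\chi,\rho,h$ from Lemma 4.3. The internal function $i\mapsto\rho((y,v),m_i)$ divides $\mathsf N^*$ into finitely many intervals of constancy. Each has a first element, and all but the final one have a last element. Choose a countable $J\supseteq\mathsf N$ that contains these endpoints for every $\varphi$ and every $v$ with indices in $J$.

Assume $y\approx_J y'$. We show that a formula has the same value on both sides, by induction on the number of its blocks with indices outside $J$. Write it as $\varphi(c_i,e;y,v)$. Here $v$ lists the blocks with indices in $J$, the index $i$ is the largest one outside $J$, and $e$ lists the remaining blocks. Let $j<i<j'$ be the endpoints of the interval containing $i$. By Lemma 4.3(b),

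$$(\exists w\le h(m_j))\,(\forall x\le m_{j'})\,[\varphi(x;y,v)\Leftrightarrow\chi(x;w)].$$

If the interval is the final one, omit $j'$ and the bound on $x$.

This statement mentions only $y$ and blocks with indices in $J$, so it also holds on the primed side. On both sides the least witness $w$ is given by the same definable function of these parameters. Since $e,w\le h(m_{i-1})$, equation (1) gives

$$\varphi(c_i,e;y,v)\Leftrightarrow\chi(c_i,e;w)\Leftrightarrow d\chi(e,w),$$

and likewise on the primed side. The last formula has fewer blocks with indices outside $J$. This proves the claim.

Now suppose $y\approx y'$ and let $x\in\mathsf N^*$. Take $J$ from the claim for $(y,x)$. Transfer the type of $x$ over $y$ and $(c_j)_{j\in J}$ to the primed side. It is countable, and it remains finitely satisfiable because $y\approx y'$. So some $x'$ realizes it, and then $(y,x)\approx(y',x')$. The same argument works in the other direction.

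The relation $\approx$ preserves all atomic formulas, including membership in the chain. It is therefore a back-and-forth system between $(\mathsf N^*,B)$ and $(\mathsf N^*,B')$. This contradicts the choice of $\theta$. ∎

## 5 Weak Monadic Queries

We now drop all assumptions on the language and allow quantifiers over finite sets. For use in Section 6, we also allow built-in relations between finite sets.

**Definition 5.1** A *set structure* $\mathfrak M$ has as its universe the finite subsets of $\mathsf N$. Its relations are inclusion, the order on singletons, and finitely many others.

Fix a set structure. All its elements are definable, and the objects of each length have a definable ordering of type $\omega$. Objects $C_1,\ldots,C_n$ that lie in successive disjoint intervals can be *packed* into one object: take their union and add a track that marks the intervals. The $C_i$ can be recovered definably from the result.

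**Definition 5.2** A definable equivalence relation on a definable set of objects is *remote* if there is a formula $\nu(u,C)$ with the following property. For every class and every $t$, there is an object $C$ beyond $t$ such that $\nu(\cdot\,,C)$ defines that class. We call $C$ a *name* of the class.

Since names can be placed in successive intervals, packing lets us quantify over finite sequences of classes, and over finite functions from classes to classes. Remote relations arise from a variant of the Myhill–Nerode construction.

**Lemma 5.3** *Given a formula $\varphi(u,C)$, put $u\sim v$ if there is a $t$ such that $\varphi(u,C)\Leftrightarrow\varphi(v,C)$ for all $C$ beyond $t$. Then $\sim$ is remote.*

**Proof:** Clearly $\sim$ is a definable equivalence relation. Let $u$ be the least member of its class, and let $v_1,\ldots,v_n$ be the smaller objects. Given $t$, choose $C_1,\ldots,C_n$ in successive intervals beyond $t$ such that $\varphi(u,C_i)$ and $\varphi(v_i,C_i)$ differ. Pack them, with one more track that records in each interval the value of $\varphi(u,C_i)$. Then $u$ is the least object that gives the recorded answers. So its class is uniformly definable from the packed object. ∎

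**Lemma 5.4**

(a) *Definable equivalence relations with finitely many classes are remote. So are finite intersections of remote relations, and preimages of remote relations under definable maps.*

(b) *Let $E$ be remote on all objects $(u,Y)$ of a given length. Put $u\,E^\exists\,v$ if the objects $(u,Y)$ and $(v,Y)$ run through the same $E$-classes as $Y$ varies. Then $E^\exists$ is remote.*

(c) *Let $E$ be remote on all objects of a given length, and let $u\cup G$ denote the result of adding $G$ to certain designated tracks of $u$. Put $u\,E^+v$ if there is a $t$ such that $(u\cup G)\,E\,(v\cup G)$ for all $G$ beyond $t$. Then $E^+$ is remote.*

**Proof:** (a) In the first case, name the $i$-th class by any set with $i$ elements. For intersections use tuples of names. For preimages keep the names.

(b) Apply Lemma 5.3 to "$C$ names the class of $(u,Y)$ for some $Y$". The resulting relation is $E^\exists$, because every class has names beyond every $t$.

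(c) Apply Lemma 5.3 to "$C$ names the class of $u\cup G$", with $(G,C)$ as the second argument. The resulting relation is $E^+$, for the same reason. ∎

Let $D$ be a definable set of blocks and let $R\subseteq D$. A *pair* is a block $(c,d)$ with $c,d\in D$ and $d$ beyond $\max c$. Let $R^*$ be the set of pairs with exactly one member in $R$.

We represent a chain by the union $F$ of the objects $\hat c=(c,\{\max c\})$, taken over its blocks. For a finite chain, $F$ is an object. For an infinite chain, it enters formulas through atoms $Y\subseteq F_i$. The chain and $F$ are uniformly definable from each other.

The next two lemmas treat complementary cases.

**Lemma 5.5** *Suppose that, for every remote relation on $D$ and every $t$, there are equivalent blocks $a\in R$ and $b\in D-R$ beyond $t$. Then $R$ has a test family made of blocks from $D$.*

**Proof:** A *$j$-position* is an object $u=(Y_1,\ldots,Y_j,s)$, where $s$ has as many tracks as $F$. The operation $u\cup G$ adds $G$ to $s$. Let $E_{0,j}$ relate the $j$-positions that satisfy the same atomic formulas, with $s$ interpreting $F$. Put

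$$E_{r+1,j}=\big((E_{r,j+1})^\exists\big)^+.$$

These relations are remote by Lemma 5.4. Taking $G$ empty shows that $E_{r+1,j}$ refines $(E_{r,j+1})^\exists$.

Moreover, if $u\,E_{r,j}\,v$, then $(u\cup G)\,E_{r,j}\,(v\cup G)$ for all $G$ beyond some bound. For $r=0$, any bound on $u$ and $v$ will do. For $r>0$, the bound in the definition of $E^+$ will do, since a union of two objects beyond $t$ is beyond $t$.

At step $n$ we consider only the relations $E_{r,j}$ with $r+j\le n$. Let $l_n\ge n$ bound all earlier blocks. Choose, in this order, numbers $t_n\ge l_n$ and $t_n'\ge t_n$, and blocks $a_n\in R$ and $b_n\in D-R$, with the following properties.

1. If $u,v,Y$ are within $l_n$, $r>0$ and $u\,E_{r,j}\,v$, then $(u,Y)\,E_{r-1,j+1}\,(v,Y')$ for some $Y'$ within $t_n$.
2. If $u,v$ are within $t_n$ and $u\,E_{r,j}\,v$, then $(u\cup G)\,E_{r,j}\,(v\cup G)$ for all $G$ beyond $t_n'$.
3. The blocks $a_n,b_n$ are beyond $t_n'$ and far enough out to continue the chain. For all $j$-positions $v$ within $t_n$, we have $(v\cup\hat a_n)\,E_{r,j}\,(v\cup\hat b_n)$.

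The first two choices are possible because only finitely many objects are involved. The third asks that $a_n$ and $b_n$ be equivalent under a finite intersection of definable preimages of remote relations, so it is possible by hypothesis.

Let $B_z$ use $a_n$ if $z(n)=1$, and $b_n$ otherwise. Let $F_z$ represent $B_z$, and let $F_z^n$ represent its first $n$ blocks. Thus $F_z^n$ is within $l_n$ and equals $F_z\cap[0,t_n]$.

Suppose that $z$ and $z'$ agree on the first $q$ bits. Call two $j$-tuples $\bar Y,\bar Y'$, where $j\le q$, *matched at $n\ge q$* if they are within $t_n$ and

$$(\bar Y,F_z^n)\;E_{q-j,j}\;(\bar Y',F_{z'}^n).$$

Tuples matched at $n$ are matched at $n+1$. Indeed, property 2 lets us add the next block of $B_z$ to both sides, and property 3 lets us replace it on the right by the next block of $B_{z'}$.

The empty tuples are matched at $q$. Given matched tuples with $j<q$ and a new set $Y$ on either side, increase $n$ until all of them are within $l_n$. Property 1 then supplies a response that keeps the tuples matched. Finally, matched $q$-tuples satisfy the same atomic formulas about $F_z$ and $F_{z'}$.

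This is a winning strategy in the $q$-round Ehrenfeucht–Fraïssé game. So sentences of quantifier rank $q$ depend only on the first $q$ bits of $z$. ∎

**Lemma 5.6** *Suppose that $R$ is not eventually definable and that, beyond some $t$, it is a union of classes of a remote relation $E$ on $D$. Then $R^*$ has a test family made of pairs.*

**Proof:** Discard the blocks that are not beyond $t$. There are infinitely many $E$-classes, since otherwise $R$ would be definable. Order the classes by their least members.

A *coloring* is a map from $D$ to a finite set that is constant on $E$-classes. It need not be definable; in particular, $R$ gives a coloring. A pair $(c,d)$ *respects* a coloring $\pi$ if $\pi(c)=\pi(d)$. By the pigeonhole principle, every coloring is respected by pairs beyond every bound.

A *stem* is a finite chain of pairs. A *$\pi$-extension* of a stem is obtained by appending zero or more pairs that respect $\pi$. A set $W$ of stems is *large above $s$* if, for every coloring $\pi$, it contains a $\pi$-extension of $s$. A coloring for which this fails *excludes $W$ above $s$*.

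*Claim 1: For a definable family of sets $W$, largeness above $s$ is uniformly definable. If $W$ is not large above $s$, then a definable coloring excludes it.*

Let $\gamma$ be a function from a finite initial segment of the classes to the classes. Call $\gamma$ *admissible* if $W$ contains no extension of $s$ all of whose new pairs have both classes in the domain of $\gamma$, with equal values. Since $E$ is remote, we can quantify over such functions, and admissibility is definable. It is also preserved under restriction.

By König's lemma, $W$ is excluded by some coloring iff there is a class $e$ such that arbitrarily long admissible functions take all their values below $e$. This condition is definable. When it holds, the leftmost infinite branch of the tree of these functions is a definable coloring that excludes $W$. This proves the claim.

Write formulas about $F$ by applying $\neg$ and $\exists$ to a quantifier-free matrix. For each formula $\psi$ and parameters $y$ we define two disjoint sets of stems, $W^1_\psi(y)$ and $W^0_\psi(y)$. To each stem in either set we assign a definable coloring, its *promise*.

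- Let $\psi$ be quantifier-free. Consider the nonempty stems $s$ such that $y$ is within $\max s$. Put $s$ into $W^1$ or $W^0$ according as $\psi(y)$ is true or false of $s$. The promise is constant.
- For a negation, exchange the two sets and keep the promises.
- Let $\psi=\exists x\,\varphi$. Put $W^1_\psi(y)=\bigcup_xW^1_\varphi(x,y)$, where each stem inherits its promise from one such $x$. Let $W^0_\psi(y)$ consist of the stems above which $W^1_\psi(y)$ is not large. The promise of such a stem is a definable coloring that excludes $W^1_\psi(y)$ above it.

By Claim 1, for each $\psi$ these sets are definable uniformly in $y$. Their union is large above every stem $s$. In the first case, append one distant pair. In the third case, either $W^1_\psi(y)$ is large above $s$, or $s\in W^0_\psi(y)$.

An infinite chain *obeys* $s\in W^i_\psi(y)$ if it begins with $s$ and all its later pairs respect the promise of $s$. It is *generic* if, for all $\psi$ and $y$, it obeys arbitrarily long stems in $W^0_\psi(y)\cup W^1_\psi(y)$.

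*Claim 2: If a generic chain obeys $s\in W^i_\psi(y)$, then $\psi(y)$ has truth value $i$ on it.*

We use induction on $\psi$. The only case that is not immediate is $\psi=\exists x\,\varphi$ with $i=0$. Given $x$, the chain obeys some $s'$ in $W^0_\varphi(x,y)\cup W^1_\varphi(x,y)$ that extends $s$. The promise of $s$ excludes $W^1_\psi(y)$, so $s'\in W^0_\varphi(x,y)$. By induction $\varphi(x,y)$ is false. This proves the claim.

List all $(\psi,y)$ as $(\psi_n,y_n)$, with each occurring infinitely often. For binary strings $\sigma$ we build stems $s_\sigma$ and definable colorings $\pi_\sigma$, starting from the empty stem and a constant coloring.

Let $|\sigma|=n$. Apply largeness to the common refinement of $\pi_\sigma$ and $R$. We obtain a $\pi_\sigma$-extension $s$ of $s_\sigma$ that lies in $W^0_{\psi_n}(y_n)\cup W^1_{\psi_n}(y_n)$ and has no new pair in $R^*$. Let $\pi_{\sigma0}=\pi_{\sigma1}$ be the common refinement of $\pi_\sigma$ and the promise of $s$. This coloring is still definable.

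By Lemma 3.3(b), one of its color classes contains arbitrarily distant blocks both in and outside $R$. Using blocks of that color, append to $s$ a pair outside $R^*$ to get $s_{\sigma0}$, and a pair in $R^*$ to get $s_{\sigma1}$.

Let $B_z$ be the union of the stems along $z$. It is generic, and it has one pair in $R^*$ for each 1 in $z$ and no others. By Claim 2, the value of $\psi_n(y_n)$ depends only on the first $n$ bits of $z$. ∎

**Theorem 5.7** *For all languages $L$ and $H$,*

$$\mathrm{QDE}[L^w;all]\subseteq\mathrm{QDE}[H^w;all]\iff L\le H^w.$$

*If $L\not\le H^w$, then some set defined by one first-order query over $L$ is not in $\mathrm{QDE}[H^w;all]$.*

**Proof:** Place the relations of $H$ on singletons. This gives a set structure whose first-order formulas are the formulas over $H^w$. Take $R$ from Lemma 3.3(a), and let $D$ be the set of increasing $k$-tuples. One of Lemmas 5.5 and 5.6 applies. Both $R$ and $R^*$ are first-order definable in $L$, and pairs are increasing $2k$-tuples. Lemma 3.5 finishes the proof. ∎

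**Corollary 5.8** *For all $L$ and $H$, the inclusion $\mathrm{QDE}[L;all]\subseteq\mathrm{QDE}[H;all]$ implies $L\le H^w$. If $H$ defines $+$ and $\times$, then the inclusion holds iff $L\le H$.*

**Proof:** The first statement follows from the last sentence of Theorem 5.7. With $+$ and $\times$, finite sets can be coded by numbers, so $L\le H^w$ is equivalent to $L\le H$. ∎

## 6 Positional Languages

We return to first-order queries. A language that can read digits is a set structure in disguise.

**Definition 6.1** A language $H$ is *positional* if it defines an infinite set $P$, a uniform family $(P_y)_{y\in\mathsf N}$ that consists of exactly the finite subsets of $P$, and functions $g_1,\ldots,g_m$ such that

$$\iota(y)=(P_{g_1(y)},\ldots,P_{g_m(y)})$$

is injective.

Büchi arithmetic $[+,<,V_b]$, where $b\ge2$ and $V_b(y)$ is the largest power of $b$ dividing $y$, is positional. Take for $P$ the powers of $b$, and for $P_y$ the places where $y$ has the digit 1. Let $g_i(y)$ have the digit 1 where $y$ has the digit $i$, and 0 elsewhere, for $1\le i<b$. Every language that defines a positional language is itself positional.

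There is one obstacle to applying Section 5. An undefinable set of digit strings may be trivial on all strings that start with many zeros, and hence be eventually definable. We therefore replace the zero sequence by another reference sequence.

Let $Q$ be a set of objects, and let $X$ be a tuple of arbitrary subsets of $\mathsf N$ of the same length. Say that $Q$ is *definable near $X$* if, for some $t$, the members of $Q$ that agree with $X$ on $[0,t]$ form a set definable in $(\mathfrak M,X)$.

**Lemma 6.2** *Let $R$ be an undefinable set of objects in a set structure $\mathfrak M$. Then there are a set $Q$, definable in $(\mathfrak M,R)$, and a tuple $X$ such that $Q$ is not definable near $X$.*

**Proof:** Assume that there are no such $Q$ and $X$. We show that $R$ is definable.

Call a set of objects *coded* if there is a formula $\chi(u,y)$ of $\mathfrak M$ such that, for every $n$, some instance $\chi(\cdot\,,y)$ agrees with the set on all objects within $n$. Definable sets are coded. So is the relation $Y\subseteq X_i$ for any set $X_i$, with parameter $X_i\cap[0,n]$.

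Coded sets are closed under Boolean operations. They are also closed under projection. Given $n$, choose $n'\ge n$ such that each object within $n$ that has a witness has one within $n'$. Then use an instance that is correct within $n'$, and take $n'$ as a further parameter to bound the quantifier. Hence every set definable in any $(\mathfrak M,X)$ is coded.

By assumption, $R$ is definable near every $X$. By compactness, finitely many of the corresponding neighborhoods cover all objects. So $R$ is a finite union of coded sets and is itself coded, say by $\chi$.

Next, every $Z\subseteq\mathsf N$ that is definable in $(\mathfrak M,R)$ is definable in $\mathfrak M$. Indeed, the set of singletons from $Z$ is definable near $\emptyset$, and this accounts for all but finitely many elements of $Z$.

Let $y_n$ be the least parameter for which $\chi(\cdot\,,y_n)$ agrees with $R$ within $n$. The infinite set $Q=\{(y_n,\{n\})\mid n\in\mathsf N\}$ is definable in $(\mathfrak M,R)$. Consider the finitely branching tree of initial segments that are shared by infinitely many members of $Q$, and let $X$ be its leftmost branch. Then $X$ is definable in $(\mathfrak M,R)$, and hence in $\mathfrak M$.

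Since $Q$ is definable near $X$, some infinite $Q'\subseteq Q$ is definable in $\mathfrak M$. Now $u\in R$ iff there is $(y,\{n\})\in Q'$ such that $u$ is within $n$ and $\chi(u,y)$ holds. Thus $R$ is definable, a contradiction. ∎

**Theorem 6.3** *If $H$ is positional and $L\supseteq H$, then $\mathrm{QDE}[L;all]=\mathrm{QDE}[H;all]$ iff $L\le H$.*

**Proof:** Identify $P$ with $\mathsf N$ by its increasing enumeration. Let $\mathfrak M$ be the set structure on $P$ whose further relations are the range of $\iota$, the images under $\iota$ of the relations of $H$, and $\{(\iota(y),P_y)\mid y\in\mathsf N\}$. Formulas over $H$ translate into $\mathfrak M$ through $\iota$. Formulas of $\mathfrak M$ translate into $H$ through the family $(P_y)$.

Suppose that $L\not\le H$. The image $R$ of some relation of $L$ is then undefinable in $\mathfrak M$. Take $Q$ and $X$ from Lemma 6.2. Let $D$ consist of the blocks $(G,\{n\})$ with $G$ within $n$, and put

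$$Q_X=\{(G,\{n\})\in D\mid (X\cap[0,n])\,\triangle\,G\in Q\}.$$

The map $(G,\{n\})\mapsto(X\cap[0,n])\,\triangle\,G$ is definable in $(\mathfrak M,X)$. It sends the blocks of $D$ beyond $t$ onto the objects that agree with $X$ on $[0,t]$. Therefore $Q_X$ is not eventually definable in $(\mathfrak M,X)$. Lemmas 5.5 and 5.6, applied to this set structure, give a test family $(B_z)$ for a set $S$ that is either $Q_X$ or $(Q_X)^*$.

Let $Z_1,\ldots,Z_l\subseteq P$ list the tracks of $X$ and of the representation of $B_z$. Put $f_z(y)=1$ if, for some $1\le i\le l$, the set $P_y$ consists of $i$ consecutive members of $P$, the first of which is in $Z_i$. Put $f_z(y)=0$ otherwise.

Every query over $H$ about $f_z$ translates into a sentence of $(\mathfrak M,X)$ about $B_z$. So its answer depends on finitely many bits of $z$. Conversely, the $Z_i$ are uniformly definable from $f_z$ in $H$, and $S$ is definable from $R$ and $X$. Hence one query over $L$ expresses that $B_z$ has finitely many blocks in $S$. By Lemma 2.5, the set defined by this query is not in $\mathrm{QDE}[H;all]$. ∎

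## 7 Full Monadic Queries

Theorem 5.7 cannot be extended in ZFC to quantifiers over arbitrary sets. Call $H$ *universal* if $\mathrm{QDE}[L^2;all]\subseteq\mathrm{QDE}[H^2;all]$ for every language $L$. A language defines only countably many relations, so a universal language violates the definability criterion.

We use two results from set theory.

- If $V=L$, then $\mathsf N^{\mathsf N}$ has a well-ordering $\sqsubseteq$ of type $\omega_1$ that is definable without parameters in second-order arithmetic (Gödel; see [7, Chapter 25]).
- If ZFC is consistent, then so is ZFC together with the statement that all projective sets have the Baire property (Shelah [13]).

**Theorem 7.1** *If $V=L$, then $[+,<]$ is universal.*

**Proof:** In $[+,<]^2$ one can define divisibility, then $x^2+x=\mathrm{lcm}(x,x+1)$, and then multiplication. So all of second-order arithmetic is available.

For a function $f$, let $e(f)$ be the $\sqsubseteq$-least code of an enumeration $e(f)_0,e(f)_1,\ldots$ of the countable set $\{g\mid g\sqsubseteq f\}$. It is uniformly definable from $f$.

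Let $M$ classify $\mathcal A$ with monadic queries over some language, and let $r\in\{0,1\}^\omega$ code the relations of that language. List the functions $g\in\Sigma^\omega$ with $g\sqsubseteq r$ as $g_0,g_1,\ldots$. The new oracle contains the oracle of $M$, the sequence $r$, this list, and the set $\{i\mid g_i\in\mathcal A\}$.

For every $f$, at least one of the hypotheses

$$f=g_0,\qquad e(f)_0=r,\qquad f=g_1,\qquad e(f)_1=r,\qquad\ldots$$

is true. Each false hypothesis is refuted by a query about a single value, where the expected value is read from the oracle. The new classifier dovetails these tests, and in round $n$ it follows the first unrefuted hypothesis.

Under $f=g_i$, it reads its guess from the oracle. Under $e(f)_i=r$, it runs $M$ for $n$ steps and repeats the latest guess. In this run it translates each query by decoding the relations from $e(f)_i$. The hypothesis followed eventually stabilizes on a true one, so the guesses converge correctly. ∎

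**Theorem 7.2** *If all projective sets have the Baire property, then no language is universal.*

**Proof:** Each query $\theta$ over $H^2$ defines a projective subset of $\{0,1\}^\omega$, and there are countably many queries. So there are dense open sets $U_n$ and open sets $O_\theta$ such that $\theta(f)\Leftrightarrow f\in O_\theta$ for all $\theta$ and all $f\in\bigcap_nU_n$.

Choose binary strings $\tau_0,\tau_1,\ldots$ such that every sequence beginning with $z(0)\tau_0\cdots z(n)\tau_n$ lies in $U_n$. This is possible because at step $n$ the finitely many preceding strings can be handled one after another. Put $f_z=z(0)\tau_0z(1)\tau_1\cdots$.

For each $\theta$, the set $\{z\mid\theta(f_z)\}$ and its complement are open. By compactness, the answer to $\theta$ depends on finitely many bits of $z$. Let $R$ be the set of places occupied by the bits of $z$. One query over $[<,R]$ says that $f(x)=1$ for only finitely many $x\in R$. By Lemma 2.5, the set that it defines is not in $\mathrm{QDE}[H^2;all]$. ∎

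**Corollary 7.3** *If ZFC is consistent, then it neither proves nor refutes the existence of a universal language for monadic queries.*

## References

[1] John Baldwin and Michael Benedikt. Stability theory, permutations of indiscernibles, and embedded finite models. *Transactions of the American Mathematical Society*, 352:4937–4969, 2000.

[2] Shai Ben-David, Pavel Hrubeš, Shay Moran, Amir Shpilka and Amir Yehudayoff. Learnability can be undecidable. *Nature Machine Intelligence*, 1:44–48, 2019.

[3] William Gasarch and Geoffrey Hird. Automata techniques for query inference machines. *Annals of Pure and Applied Logic*, 117:169–201, 2002.

[4] William Gasarch, Mark Pleszkoch and Robert Solovay. Learning via queries in $[+,<]$. *Journal of Symbolic Logic*, 57:53–81, 1992.

[5] William Gasarch, Mark Pleszkoch, Frank Stephan and Mahendran Velauthapillai. Classification using information. *Annals of Mathematics and Artificial Intelligence*, 23:147–168, 1998.

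[6] William Gasarch and Carl Smith. Learning via queries. *Journal of the ACM*, 39(3), 1992.

[7] Thomas Jech. *Set Theory.* Third edition, Springer, 2003.

[8] Takayuki Kihara. Decomposing Borel functions using the Shore–Slaman join theorem. *Fundamenta Mathematicae*, 230:1–13, 2015.

[9] Patrick Lutz. The Solecki dichotomy and the Posner–Robinson theorem are almost equivalent. arXiv:2301.07259.

[10] Benoit Monin and Ludovic Patey. The weakness of the pigeonhole principle under hyperarithmetical reductions. arXiv:1905.08425.

[11] David Posner and Robert Robinson. Degrees joining to $0'$. *Journal of Symbolic Logic*, 46:714–722, 1981.

[12] Nicole Schweikardt. An Ehrenfeucht–Fraïssé game approach to collapse results in database theory. arXiv:cs/0212049.

[13] Saharon Shelah. Can you take Solovay's inaccessible away? *Israel Journal of Mathematics*, 48:1–47, 1984.

[14] Richard Shore and Theodore Slaman. Defining the Turing jump. *Mathematical Research Letters*, 6:711–722, 1999.

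[15] Sergei Soprunov. There is no maximal decidable expansion of the $\langle\mathbb N,\{<\}\rangle$ structure. arXiv:1911.09059.

[16] Frank Stephan. Learning via queries and oracles. *Proceedings of the Eighth Annual Conference on Computational Learning Theory*, pages 162–169, 1995.
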